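# THE EXACT ROUND–QUERY TRADEOFF FOR WITNESSING GAUSSIAN RIP CONSTANTS AT SUBLINEAR SPARSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A lower bound on the restricted isometry property (RIP) constant of a matrix is witnessed by a sparse vector whose length the matrix distorts. For an $n\times N$ Gaussian matrix, Li, Yan and Gu built such a vector by correlating one column with all the others. We determine how much more can be obtained from further matrix–vector products. Let the sparsity satisfy $k\to\infty$, $k/N\to0$ and $2k\log(N/k)/n\to\tau^2\in(0,\infty)$. Allow a fixed number $r$ of adaptive rounds, $(\kappa+o(1))n$ products with the transpose, where $0\le\kappa\le1$, and $k(N/k)^{o(1)}$ products with the matrix. Then the largest and smallest squared gains that can be witnessed are asymptotically the two roots of

$$\lambda-1-\kappa\log\lambda-(1-\kappa)\,r\,(1-\lambda^{-1/r})=\tau^2 .$$

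The impossibility result allows unlimited computation, and a greedy algorithm matches it. The case $r=1$, $\kappa=0$ is exactly the bound of Li, Yan and Gu, so their construction is optimal among one-round methods with $o(n)$ products. For every $\kappa<1$, the gap to the true constant has order $1/r$.

***Index Terms***— Compressed sensing, restricted isometry property, Gaussian random matrix, matrix–vector queries, adaptivity, lower bound

## 1. INTRODUCTION

Compressed sensing recovers a sparse signal from far fewer linear measurements than its length [1, 2]. Many recovery guarantees assume that the sensing matrix has a small RIP constant. Computing this constant is NP-hard [3], so one has to work with bounds.

We use the normalization of [4]. Let $\Sigma_k$ be the set of unit vectors in $\mathbb R^N$ with at most $k$ nonzero entries. The RIP constant of $\Phi\in\mathbb R^{n\times N}$ is

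$$\delta_k=\max_{v\in\Sigma_k}\big|\,\|\Phi v\|-1\,\big| .$$

Each $v\in\Sigma_k$ gives a lower bound on $\delta_k$, and we call it a *witness*.

Li, Yan and Gu [4] bounded $\delta_k$ from below for Gaussian matrices with an explicit witness, supported on the first column and the $k-1$ columns most correlated with it. At small distortion, their lower bound is half of their upper bound. Their witness is also very cheap, since the single vector $\Phi^{\mathrm T}\Phi e_1$ determines its support. Numerical studies [5, 6] seek better witnesses by greedy or power-type iterations, which use many such products.

Is the loss in [4] a defect of the construction, or the price of its low cost? And what does each further product buy?

In this work, we answer both questions for Gaussian matrices when $k\to\infty$, $k=o(N)$ and $n$ is proportional to $k\log(N/k)$. Our main contribution is a limit on all algorithms with a fixed number of adaptive rounds and a given budget of products. We match it by an explicit algorithm, which gives the optimal tradeoff in closed form. The bound of [4] is one endpoint of this tradeoff, and the true RIP constant is the other.

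Section 2 reviews earlier results and defines the query model. Section 3 states the two main theorems, which are proved in Sections 4 and 5. Section 6 compares the bounds numerically, and Section 7 concludes.

## 2. BACKGROUND

### 2.1. The Restricted Isometry Property

Throughout, $\Phi=A/\sqrt n$, where $A\in\mathbb R^{n\times N}$ has independent $\mathcal N(0,1)$ entries. Write

$$s^k_{\max}=\max_{v\in\Sigma_k}\|\Phi v\|,\qquad s^k_{\min}=\min_{v\in\Sigma_k}\|\Phi v\|,$$

so that $\delta_k=\max\{s^k_{\max}-1,\,1-s^k_{\min}\}$. We let $n\to\infty$ with

$$k\to\infty,\qquad \frac Nk\to\infty,\qquad \frac{2k\log(N/k)}{n}\to\tau^2\in(0,\infty). \tag{1}$$

Logarithms are natural, $P_V$ is the orthogonal projection onto $V$, and

$$\psi(x)=x-1-\log x .$$

### 2.2. Previous Results of Gaussian RIP

Under (1), the quantity $pT^2$ in [4] tends to $\tau^2$, and the lower bound of that paper takes the following form.

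**Theorem 1** (Theorem 4 in [4]). *Assume (1), and let $\ell_-<1<\ell_+$ be the roots of $\lambda+\lambda^{-1}-2=\tau^2$. For every $\varepsilon>0$, with probability tending to one, $(s^k_{\max})^2\ge\ell_+-\varepsilon$ and $(s^k_{\min})^2\le\ell_-+\varepsilon$.*

The companion upper bound in [4] is $\delta_k\le\tau+o(1)$. The follow-up [7] uses a witness with the same support. Upper bounds based on Wishart densities appear in [6, 8], and [9] gives first-order asymptotics for fixed or slowly growing $k$. A recent exact result is the following.

**Theorem 2** (Corollary 1 in [10]). *If $k$ is fixed and $2k\log N/n\to\tau^2\in(0,\infty)$, then $(s^k_{\max})^2$ converges in probability to the root $\lambda>1$ of $\psi(\lambda)=\tau^2$.*

**Remark 1.** *The paper [10] also treats growing $k$ for Gaussian Wigner matrices. Such limit theorems show that good witnesses exist, but they do not say how many products are needed to find one.*

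### 2.3. Matrix–Vector Algorithms

Fix a sequence $B\ge k$ with

$$\log(B/k)=o\big(\log(N/k)\big). \tag{2}$$

Under (1), this permits $B$ to be any constant multiple of $n$.

An *$(r,b)$-algorithm* works in $r$ rounds. Each round has two parts.

1. In the *forward batch*, it chooses vectors in $\mathbb R^N$ and receives their images under $\Phi$.
2. In the *backward batch*, it chooses vectors in $\mathbb R^n$ and receives their images under $\Phi^{\mathrm T}$.

After round $r$ it may make one more forward batch, for instance to test candidates. It then outputs $\hat v\in\Sigma_k$. In total it may use at most $b$ backward products and at most $B$ forward products. Its choices, including the batch sizes, may depend measurably on all earlier answers and on independent randomness. Computation is unlimited.

The construction of [4] is a $(1,1)$-algorithm, and $r$ iterations of the truncated power method [11] form an $(r,r)$-algorithm.

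Query lower bounds for eigenvalue problems without sparsity are proved in [12, 13]. Exact per-iteration limits are known for estimation by first-order methods [14]. We share the following standard conditioning fact with that literature; see also [15].

**Fact 1.** *Let $\mathcal Q\subset\mathbb R^N$ and $\mathcal U\subset\mathbb R^n$ be the spans of the forward and backward queries made so far. Given the history, $AP_{\mathcal Q}$ and $P_{\mathcal U}A$ are known, and $P_{\mathcal U^\perp}AP_{\mathcal Q^\perp}$ is a standard Gaussian map from $\mathcal Q^\perp$ to $\mathcal U^\perp$.*

Indeed, the history determines the next batch. That batch splits the remaining Gaussian map into two independent blocks and reveals one of them, so the fact follows by induction.

## 3. MAIN RESULTS

For an integer $r\ge1$ and $\kappa\in[0,1]$, define

$$\begin{aligned}F_{r,\kappa}(\lambda)&=\psi(\lambda)+(1-\kappa)\,r\,\psi(\lambda^{-1/r})\\&=\lambda-1-\kappa\log\lambda-(1-\kappa)\,r\,(1-\lambda^{-1/r}).\end{aligned} \tag{3}$$

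This function decreases strictly from $\infty$ to $0$ on $(0,1]$ and increases strictly to $\infty$ on $[1,\infty)$. Let $\lambda_-<1<\lambda_+$ be the two roots of $F_{r,\kappa}(\lambda)=\tau^2$.

**Theorem 3.** *Assume (1) and (2). Fix $r\ge1$ and let $b/n\to\kappa\in[0,1]$. For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$, every $(r,b)$-algorithm satisfies*

$$\mathbb P\big(\lambda_--\varepsilon\le\|\Phi\hat v\|^2\le\lambda_++\varepsilon\big)\ge1-e^{-cn}.$$

*Proof.* See Section 4. $\square$

**Theorem 4.** *Assume (1). Fix $r\ge1$ and let $b\ge r$ with $b/n\to\kappa\in[0,1]$. For every $\lambda\in(\lambda_-,\lambda_+)$ there is a deterministic $(r,b)$-algorithm for which $\|\Phi\hat v\|^2\to\lambda$ in probability. It uses at most $r$ forward products and polynomially many arithmetic operations.*

*Proof.* See Section 5. $\square$

**Remark 2.** *Since $F_{1,0}(\lambda)=\lambda+\lambda^{-1}-2$, both bounds of Theorem 1 are optimal for one round with $o(n)$ backward products. Dense queries, parallel queries and exhaustive computation cannot improve them. A second round with a single product in each direction strictly improves both.*

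**Remark 3.** *A $(1,n)$-algorithm can read all of $\Phi$ and output a true extremizer. The case $\kappa=1$ therefore shows that, under (1), $(s^k_{\min})^2$ and $(s^k_{\max})^2$ converge in probability to the roots $\lambda^*_-<1<\lambda^*_+$ of $\psi(\lambda)=\tau^2$. This is the equation of Theorem 2, and it serves as our benchmark. The second term in the first line of (3) is the exact cost of limited access.*

**Remark 4.** *Fix $\kappa<1$, so that $\lambda_\pm\ne\lambda_\pm^*$ for every $r$. Expanding (3) gives*

$$|\lambda_\pm-\lambda^*_\pm|\sim\frac{(1-\kappa)\,\lambda_\pm^*\log^2\lambda_\pm^*}{2\,|\lambda_\pm^*-1|}\cdot\frac1r\qquad(r\to\infty).$$

*Thus accuracy $\varepsilon$ takes $\Theta(1/\varepsilon)$ rounds, even for an algorithm that may read 99% of the rows. For fixed $r$,*

$$\sqrt{\lambda_+}-1\sim\tau\sqrt{\frac{r}{2(r+1-\kappa)}}\quad(\tau\to0),\qquad \lambda_-\sim\Big(\frac{(1-\kappa)r}{\tau^2}\Big)^{r}\quad(\tau\to\infty).$$

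*The first formula runs from the value $\tau/2$ of [4] to the true value $\tau/\sqrt2$. The second decays only polynomially in $\tau$, whereas $\lambda_-^*\sim e^{-1-\tau^2}$. All these limits are taken after $n\to\infty$.*

## 4. PROOF OF THEOREM 3

We treat the two kinds of batch differently. A forward batch behaves typically on all sparse vectors at once. Backward batches can be atypical, but their total deviation is limited by the entropy of $\Sigma_k$. We control that deviation by an exponential martingale, in the spirit of the likelihood-ratio arguments of [12].

Fix $\lambda\in\{\lambda_-,\lambda_+\}$ and put

$$\bar\kappa=1-\kappa,\qquad \xi=\lambda^{-1/r},\qquad \omega=\bar\kappa(1-\xi),\qquad t=1-\frac{1-\omega}{\lambda}. \tag{4}$$

Since $1-\omega=\kappa+\bar\kappa\xi>0$, we have $t<1$. Since $t\lambda=\lambda-1+\omega$, the number $t$ is nonzero and has the sign of $\lambda-1$. It therefore suffices to prove that, for every $\eta\in(0,1)$, with probability at least $1-e^{-cn}$,

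$$t\,\|\Phi\hat v\|^2\le t\lambda+O(\eta). \tag{5}$$

Here and below, implied constants depend only on $r,\kappa,\tau$, while $c>0$ may also depend on $\eta$. By conditioning on its random seed, we may assume that the algorithm is deterministic.

We use two standard estimates [16]. For a bounded set $S$, let $w(S)=\mathbb E\sup_{x\in S}\langle g,x\rangle$ with $g$ standard Gaussian. The constant $C$ is absolute.

* **Sudakov's inequality.** The set $S$ contains a $\zeta$-net of at most $\exp(Cw(S)^2/\zeta^2)$ points.
* **Chevet's inequality, with Gaussian concentration.** Suppose $\|x\|\le R$ on $S$, and $G$ is standard Gaussian with at most $n$ rows. Then $\sup_{x\in S}\|Gx\|\le C(R\sqrt n+w(S))$ with probability at least $1-e^{-n}$.

**Rounding the output.** For each support of size $k$, take an $\eta$-net of its unit sphere with at most $(3/\eta)^k$ points. The union $\mathcal N\subset\Sigma_k$ of these nets satisfies

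$$2\log|\mathcal N|\le 2k\log(eN/k)+2k\log(3/\eta)=(\tau^2+o(1))n .$$

By Chevet's inequality and Lemma 1 below, $s^k_{\max}=O(1)$ with probability at least $1-e^{-n}$. On this event, rounding $\hat v$ to the net of a $k$-set containing its support changes $\|\Phi\hat v\|^2$ by $O(\eta)$. So we assume that $\hat v\in\mathcal N$. We also append an extra forward batch consisting of $\hat v$ alone.

For $0\le j\le r$, let $\mathcal Q_j$ and $\mathcal U_j$ be the spans of the forward and backward queries in the first $j$ rounds. Put

$$V_j=\mathcal U_j\cap\mathcal U_{j-1}^\perp,\qquad d_j=\dim\mathcal U_j^\perp .$$

Then $d_0=n$, $\dim V_j=d_{j-1}-d_j$, and $d_j\ge n-b$. For $v\in\Sigma_k$, define

$$\rho_j=\|P_{\mathcal Q_j^\perp}v\|^2,\qquad \sigma_j=1-t\rho_j,$$

$$M_j=\|P_{V_j}AP_{\mathcal Q_j}v\|^2,\qquad L_j=\|P_{\mathcal U_j^\perp}AP_{\mathcal Q_j}v\|^2 .$$

Note that $\rho_0=1$ and $L_0=0$. Every $\sigma_j$ lies between $1$ and $1-t$, so it is bounded away from $0$ and $\infty$.

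**Backward batches.** Fix $v\in\mathcal N$, and condition on the history just before the $j$th backward batch is answered. By Fact 1,

$$P_{V_j}Av=P_{V_j}AP_{\mathcal Q_j}v+\sqrt{\rho_j}\,\gamma ,$$

where the first term is known and $\gamma$ is standard Gaussian in $V_j$. The conditional expectation of $\exp(\frac t2\|P_{V_j}Av\|^2)$ is therefore

$$\sigma_j^{-(d_{j-1}-d_j)/2}\exp\Big(\frac{tM_j}{2\sigma_j}\Big).$$

The answer to this batch determines $P_{V_j}Av$. Hence

$$Z(v)=\prod_{j=1}^r\sigma_j^{(d_{j-1}-d_j)/2}\exp\Big(\frac t2\|P_{V_j}Av\|^2-\frac{tM_j}{2\sigma_j}\Big)$$

has expectation one. By Markov's inequality and a union bound, with probability at least $1-e^{-\eta n/2}$ we have $Z(v)\le|\mathcal N|e^{\eta n/2}$ for every $v\in\mathcal N$.

Now take $v=\hat v$, and extend the notation by

$$\rho_{r+1}=0,\qquad\sigma_{r+1}=1,\qquad L_{r+1}=0,\qquad M_{r+1}=\|P_{\mathcal U_r^\perp}A\hat v\|^2 .$$

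Taking logarithms and adding $tM_{r+1}$ to both sides gives

$$t\|A\hat v\|^2\le\tau^2n+\sum_{j=1}^{r+1}\frac{tM_j}{\sigma_j}-\sum_{j=1}^{r}(d_{j-1}-d_j)\log\sigma_j+O(\eta n). \tag{6}$$

**Forward batches.** Lemma 2 below shows that, with probability at least $1-e^{-cn}$,

$$M_j+L_j=L_{j-1}+d_{j-1}(\rho_{j-1}-\rho_j)+O(\eta n),\qquad 1\le j\le r+1. \tag{7}$$

For $j\le r$, apply it to the $j$th forward batch and use $\mathcal U_{j-1}^\perp=V_j\oplus\mathcal U_j^\perp$. For $j=r+1$, apply it to the last two forward batches, after which $\hat v$ lies in the span of the queries.

The function $\rho\mapsto t/(1-t\rho)$ is increasing for either sign of $t$, and $\rho_j$ is nonincreasing in $j$. Therefore

$$\sum_{j=1}^{r+1}\frac t{\sigma_j}(L_{j-1}-L_j)=\sum_{j=1}^{r}L_j\Big(\frac t{\sigma_{j+1}}-\frac t{\sigma_j}\Big)\le0 .$$

Put $x_j=\sigma_{j-1}/\sigma_j$ for $1\le j\le r+1$. Since $t(\rho_{j-1}-\rho_j)=\sigma_j-\sigma_{j-1}$, equation (7) gives

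$$\sum_{j=1}^{r+1}\frac{tM_j}{\sigma_j}\le\sum_{j=1}^{r+1}d_{j-1}(1-x_j)+O(\eta n).$$

Also $\log\sigma_j=\sum_{i>j}\log x_i$, so

$$\sum_{j=1}^r(d_{j-1}-d_j)\log\sigma_j=\sum_{i=1}^{r+1}(n-d_{i-1})\log x_i .$$

Substituting both into (6), and using $\prod_jx_j=1-t$, we obtain

$$t\|A\hat v\|^2\le\tau^2n-n\log(1-t)-\sum_{j=1}^{r+1}d_{j-1}\psi(x_j)+O(\eta n). \tag{8}$$

**Optimizing over the rounds.** The function $u\mapsto\psi(e^u)$ is convex, so

$$\psi(x)\ge\psi(y)+(y-1)\log(x/y)\qquad(x,y>0).$$

Use $y=1-\omega$ for $x_1$ and $y=\xi$ for $x_2,\dots,x_{r+1}$. Since $\bar\kappa(\xi-1)=-\omega$,

$$\psi(x_1)+\bar\kappa\sum_{j=2}^{r+1}\psi(x_j)\ge\psi(1-\omega)+\bar\kappa r\psi(\xi)-\omega\log\frac{\prod_jx_j}{(1-\omega)\xi^r}.$$

The last logarithm vanishes by (4). We have $d_0=n$ and $d_j\ge(\bar\kappa-o(1))n$, and the numbers $\psi(x_j)$ are nonnegative and bounded. Thus (8) yields

$$t\|\Phi\hat v\|^2\le\tau^2-\log\frac{1-\omega}{\lambda}-\psi(1-\omega)-\bar\kappa r\psi(\xi)+O(\eta).$$

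Finally, $\tau^2=\psi(\lambda)+\bar\kappa r\psi(\xi)$. The right side is therefore $\lambda-1+\omega+O(\eta)=t\lambda+O(\eta)$, which proves (5).

It remains to prove the two lemmas.

**Lemma 1.** *If $P$ is an orthogonal projection on $\mathbb R^N$ of rank at most $D$, where $D\ge k$, then $w(P\Sigma_k)^2\le2k\log(eD/k)$.*

*Proof.* For $s\ge0$,

$$\sup_{v\in\Sigma_k}\langle Pg,v\rangle^2\le ks+\sum_{l=1}^N\big((Pg)_l^2-s\big)_+ .$$

The coordinate $(Pg)_l$ is centered Gaussian with variance $P_{ll}\le1$. The expectation of the $l$th summand is thus at most $P_{ll}\,\mathbb E(g_1^2-s)_+\le2P_{ll}e^{-s/2}$. Since $\sum_lP_{ll}\le D$, taking $s=2\log(D/k)$ and applying Jensen's inequality proves the claim. $\square$

**Lemma 2.** *For large $n$, with probability at least $1-e^{-cn}$, the following holds for each of the $r+2$ forward batches. Let $\mathcal U$ be the span of the preceding backward queries and $d=\dim\mathcal U^\perp$. Let $\mathcal Q\subset\mathcal Q'$ be the spans of the forward queries before and after the batch, and put*

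$$\Pi=P_{\mathcal Q'}-P_{\mathcal Q},\qquad\Lambda=P_{\mathcal U^\perp}AP_{\mathcal Q},\qquad G=P_{\mathcal U^\perp}A\Pi .$$

*Then, for every $v\in\Sigma_k$, the quantity*

$$\Delta(v)=\|\Lambda v+Gv\|^2-\|\Lambda v\|^2-d\,\|\Pi v\|^2$$

*satisfies $|\Delta(v)|\le\eta n$.*

*Proof.* Given the history before the batch is answered, $\Lambda$, $\Pi$ and $\mathcal Q'$ are fixed, and $G$ is standard Gaussian from the range of $\Pi$ to $\mathcal U^\perp$. The projections $\Pi$ and $P_{\mathcal Q'}$ have rank at most $B+1$. By (1), (2) and Lemma 1, both $w(\Pi\Sigma_k)$ and $w(P_{\mathcal Q'}\Sigma_k)$ are $o(\sqrt n)$, uniformly over histories.

Fix $\zeta\in(0,1)$. Apply Chevet's inequality to $\Pi\Sigma_k$ and to the part of $\Pi\Sigma_k-\Pi\Sigma_k$ in the ball of radius $\zeta$. With probability at least $1-2(r+2)e^{-n}$, every batch then satisfies

$$\|Gv\|=O(\sqrt n),\qquad\|G(v-v')\|=O(\zeta\sqrt n)$$

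for all $v,v'\in\Sigma_k$ with $\|\Pi(v-v')\|\le\zeta$.

The span of the backward queries only grows. Hence $\Lambda$ equals $P_{\mathcal U^\perp}$ times the sum of the maps $G$ from earlier batches. The same two bounds therefore hold for $\Lambda$ whenever $\|P_{\mathcal Q'}(v-v')\|\le\zeta$. For such pairs, $|\Delta(v)-\Delta(v')|=O(\zeta n)$. Choose $\zeta$ so that this is at most $\eta n/2$.

By Sudakov's inequality, there are $e^{o(n)}$ vectors in $\Sigma_k$ whose projections form a $\zeta$-net of $P_{\mathcal Q'}\Sigma_k$. They can be chosen before $G$ is revealed. For each of them, $\Delta(v)$ has the conditional law of

$$\|\Pi v\|^2\big(\|\gamma\|^2-d\big)+2\|\Pi v\|\,\langle\Lambda v,\gamma\rangle ,$$

with $\gamma$ standard Gaussian in $\mathcal U^\perp$. On histories where the preceding bounds hold for the earlier batches, $\|\Lambda v\|=O(\sqrt n)$. The chi-square and Gaussian tail bounds then give $|\Delta(v)|\le\eta n/2$ except with probability $4e^{-cn}$. A union bound over the net and the batches completes the proof. $\square$

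## 5. PROOF OF THEOREM 4

We repeat the step of [4] on fresh groups of columns, with weights chosen so that each round multiplies $\|\Phi x\|^2/\|x\|^2$ by the same factor. Adding correlated columns greedily was used numerically in [5]. Reserving a fresh group for each step, to retain independence, follows the incremental procedure of Gamarnik and Li [17].

For $\lambda=1$, output $e_1$. Otherwise, note that $F_{r,\kappa}(\lambda)<\tau^2$. If $\kappa=1$, this inequality persists for a slightly smaller $\kappa$, and we use only the corresponding part of the budget. So assume $\kappa<1$.

**Choice of parameters.** Define $\bar\kappa$ and $\omega$ as in (4), for the present $\lambda$. Put $\nu=\operatorname{sign}(\lambda-1)$ and $\mu_j=\lambda^{j/r}$. For $1\le j\le r$ and $\theta$ between $\mu_{j-1}$ and $\mu_j$, let

$$f_j(\theta)=\bar\kappa\Big(1-\frac1{\mu_j}\Big)+\kappa\Big(1-\frac1\theta\Big),\qquad q_j(\theta)=\nu\theta^2f_j(\theta),\qquad p(\theta)=\nu(\theta-1+\omega).$$

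All of $\nu f_j$, $q_j$ and $p$ are positive and bounded away from zero. Direct substitution gives

$$q_j(\mu_{j-1})=\mu_{j-1}\,p(\mu_{j-1}),\qquad q_j(\mu_j)+\bar\kappa|\mu_j-\mu_{j-1}|=\mu_j\,p(\mu_j), \tag{9}$$

$$\sum_{j=1}^r\int_{\mu_{j-1}}^{\mu_j}f_j(\theta)\,d\theta=F_{r,\kappa}(\lambda). \tag{10}$$

Divide the passage from $\mu_{j-1}$ to $\mu_j$ into $m$ equal steps. For a step from $\theta$ to $\theta'$, set

$$\alpha=|\theta'-\theta|^{1/2},\qquad\beta=\frac{\sqrt{q_j(\theta')-\kappa\alpha^2}-\sqrt{q_j(\theta)}}{\alpha}. \tag{11}$$

This is well defined for large $m$. Since $q_j'=\nu(2\theta f_j+\kappa)$ and $\theta'-\theta=\nu\alpha^2$, Taylor expansion gives

$$\beta=\nu\alpha\sqrt{|f_j(\theta)|}+O(\alpha^3),\qquad\beta^2=f_j(\theta)(\theta'-\theta)+O(m^{-2}).$$

By (10), we can fix $m$ so that every $\beta$ has sign $\nu$ and the sum of $\beta^2$ over all $rm$ steps is less than $\tau^2$. When $\kappa=0$ these expansions are exact, and $m=1$ suffices.

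Assign to each step its own group of $L=\lfloor(N-1)/(rm)\rfloor$ indices from $\{2,\dots,N\}$, and the support size

$$\ell=\lfloor(k-1)\beta^2/\tau^2\rfloor .$$

These sizes add up to at most $k-1$, and (1) gives

$$2\ell\log(L/\ell)/n\to\beta^2. \tag{12}$$

**The algorithm.** Start with $x=\sqrt{p(1)}\,e_1$. In round $j$, request $\Phi x$ and then $\Phi^{\mathrm T}(\Phi x)$. In the first backward batch, also request $\Phi^{\mathrm T}e_i$ for $1\le i\le b-r$.

Let $\mathcal U$ be the span of the backward queries so far. Then $P_{\mathcal U}\Phi$ is known and $\dim\mathcal U/n\to\kappa$. Without further queries, carry out the $m$ steps of round $j$ as follows.

1. Compute $y=P_{\mathcal U}\Phi x$ and $u=y/\|y\|$. If $y=0$, take any unit vector in $\mathcal U$.
2. In the group assigned to this step, find the $\ell$ indices $l$ with the largest $\langle u,\Phi e_l\rangle$. Let $z$ be their indicator vector, scaled to unit length.
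3. Replace $x$ by $x+\nu\alpha z$.

After round $r$, output $\hat v=x/\|x\|$. This vector is $k$-sparse, and the algorithm has used $r$ forward and $b$ backward products.

**Analysis.** We show by induction that, when the parameter has reached $\theta$ in round $j$,

$$\|x\|^2=p(\theta),\qquad\|P_{\mathcal U}\Phi x\|^2\to q_j(\theta),\qquad\|P_{\mathcal U^\perp}\Phi x\|^2\to\bar\kappa\,|\theta-\mu_{j-1}|, \tag{13}$$

with limits in probability.

At the start of each round, the new backward query places $\Phi x$ in $\mathcal U$. In the first round, (13) then follows from $\|\Phi e_1\|\to1$ and the first identity in (9). In later rounds it follows from the induction hypothesis and both identities in (9).

Consider one step. The objects $x$, $\Phi x$, $\mathcal U$ and $u$ depend only on the first column and the groups used earlier. Conditionally on those columns, the columns of $A$ in the current group are independent standard Gaussian vectors. The choice of $z$ depends only on their components along $u$. Hence

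$$\Phi z=hu+n^{-1/2}\gamma ,$$

where $h=\langle u,\Phi z\rangle$ and, conditionally on the earlier columns and $h$, the vector $\gamma$ is standard Gaussian in $u^\perp$. By (12) and Lemma 3 below, $h\to|\beta|$ in probability. Therefore

$$\begin{aligned}\|P_{\mathcal U}\Phi(x+\nu\alpha z)\|^2&=(\|y\|+\nu\alpha h)^2+\alpha^2\|P_{\mathcal U}\gamma\|^2/n\\&\to\big(\sqrt{q_j(\theta)}+\alpha\beta\big)^2+\kappa\alpha^2=q_j(\theta'),\end{aligned}$$

where the last equality is (11).

The squared norm of the component in $\mathcal U^\perp$ increases by

$$\alpha^2\|P_{\mathcal U^\perp}\gamma\|^2/n+2\nu\alpha n^{-1/2}\langle P_{\mathcal U^\perp}\Phi x,\gamma\rangle\to\bar\kappa\alpha^2 .$$

Since $x$ and $z$ have disjoint supports, $\|x\|^2$ increases by $\alpha^2$. This proves (13) at $\theta'$.

At the end of round $r$, equations (9) and (13) give $\|\Phi x\|^2/\|x\|^2\to\mu_r=\lambda$, as required. We used the following standard estimate.

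**Lemma 3.** *Let $\ell\to\infty$ and $L/\ell\to\infty$. Let $H$ be the sum of the $\ell$ largest of $L$ independent standard Gaussian variables, divided by $\sqrt\ell$. Then $H/\sqrt{2\ell\log(L/\ell)}\to1$ in probability.*

*Proof.* The variable $H$ is a maximum of $\binom L\ell\le(eL/\ell)^\ell$ standard Gaussian variables, so a union bound gives the upper estimate.

For fixed $\eta\in(0,1)$, the number of samples above $(1-\eta)\sqrt{2\log(L/\ell)}$ is binomial with mean $\ell(L/\ell)^{1-(1-\eta)^2-o(1)}$. By Chebyshev's inequality, this number exceeds $\ell$ with probability tending to one. This gives the lower estimate. $\square$

## 6. NUMERICAL COMPARISON

We evaluate the formulas at the distortion $\sqrt2-1$ discussed in [4]. A witness exceeds this distortion from above when $\|\Phi\hat v\|^2>2$.

Suppose that $n/(k\log(N/k))$ converges. By Theorems 3 and 4, such a witness can be found with probability tending to one if the limit is below $2/F_{r,\kappa}(2)$. If the limit is above this threshold, the success probability is exponentially small.

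| | $r=1$ | $r=2$ | $r=4$ | $r=8$ | $r\to\infty$ |
|---|---|---|---|---|---|
| $\kappa=0$ | **4.00** | 4.83 | 5.50 | 5.95 | 6.52 |
| $\kappa=0.5$ | 4.96 | 5.55 | 5.97 | 6.22 | 6.52 |
| $\kappa=0.9$ | 6.13 | 6.30 | 6.40 | 6.46 | 6.52 |
| $\kappa=1$ | 6.52 | 6.52 | 6.52 | 6.52 | 6.52 |

**Table 1.** The asymptotic threshold $2/F_{r,\kappa}(2)$. The bold entry is the value given by [4], and the last row is the threshold for a witness to exist.

The upper bound of [4] excludes a witness only above $11.66$. The table also shows the value of adaptivity: four rounds with one backward product each do better than one round with $n/2$ backward products.

## 7. CONCLUSION

For Gaussian matrices in the regime (1), we have determined the best RIP witness obtainable from any fixed number of rounds and any linear budget of backward products, with forward products limited by (2). The construction of [4] is optimal for one round with $o(n)$ products. Unless almost all rows can be read, the remaining gap closes at rate $1/r$ and no faster. The exact tradeoff remains open when $k/N$ stays bounded away from zero, and when polynomially more forward products are allowed.
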